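# Cost Aware Track and Stop: Optimality from a Single Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Kanarios, Zhang and Ying (2024): the expected cost of their Cost-aware Track and Stop algorithm (CTAS) asymptotically matches the lower bound for cost aware best arm identification. Earlier analyses of this kind of sampling rule first show that the empirical allocation approaches the optimal one. We replace that step by a deterministic inequality and apply it to one arm at one round. The algorithm and the assumptions are unchanged, and Chernoff's bound for i.i.d. averages is the only probabilistic tool. The argument (i) gives the expected and almost sure bounds together, and (ii) removes the factor $\alpha$ from the original bound, along with the restriction $\alpha\le e/2$.

## 1 Introduction

In best arm identification (BAI) with fixed confidence, an agent samples the arms of a stochastic bandit until it can name the arm of highest mean with error probability at most $\delta$. Garivier and Kaufmann (2016) determined the optimal number of samples as $\delta\to0$ and attained it with Track and Stop.

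**Cost Aware Best Arm Identification:** Kanarios et al. (2024) charge a random cost of unknown mean for each pull. They show that an expected cost of about $T^*\log(1/\delta)$ is necessary, where $T^*$ depends on the instance. Their main result, Theorem 2 of that paper, says that CTAS with threshold $\log(\mathcal O(t^\alpha)/\delta)$ and $\alpha\in[1,e/2]$ has expected cost at most $(\alpha T^*+o(1))\log(1/\delta)$.

**Our Contributions:** We prove this theorem without studying the limit of the sampling proportions. CTAS pulls the arm with the largest *deficit*, the amount by which its cost falls short of its target share. Our key observation (Lemma 2) is that, for the empirical instance,

$$\text{total cost}\;\le\;T^*\times\text{stopping statistic}\;+\;\frac{\text{largest deficit}}{\text{smallest target share}}.$$

Some arm has always received at least its optimal share of the cost. Applying the inequality at the last pull of that arm proves the theorem. Table 1 shows which steps disappear. We use no lemma of the original paper, and we prove the required properties of the optimal proportion $\boldsymbol w^*$.

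| Step | Kanarios et al. (2024) | Lattimore and Szepesvári (2020) | This paper |
|---|---|---|---|
| $\boldsymbol w^*$ is unique and continuous | root-finding formula (Lemmas 2, 3, Theorem 4) | needed | midpoint argument |
| Every arm always has order $\sqrt t$ pulls | induction (Lemma 4) | needed | not needed |
| Empirical proportions approach $\boldsymbol w^*$ | induction (Lemma 5) | needed | not needed |
| The statistic grows at the optimal rate | deduced from the previous step | deduced from the previous step | replaced by the inequality above |
| Passage to the expectation | one event per horizon, threshold inversion (Lemmas 6, 7) | chain of last-exit times | one random variable |

*Table 1: Steps in three proofs. The textbook proof treats Gaussian rewards with unit costs.*

### 1.1 Related Work

**Analyses of Track and Stop:** The original proof for CTAS adapts that of Garivier and Kaufmann (2016). The simplest earlier treatment of largest-deficit tracking that we know is in Lattimore and Szepesvári (2020, Chapter 33 and its exercises). From it, and from Qin et al. (2017), we take the idea of an integrable time after which estimates stay accurate. For unit costs, bounds without the factor $\alpha$ are already known (e.g., Kaufmann and Koolen, 2021). Poiani et al. (2026) also avoid convergence of proportions. They assume sub-Gaussian rewards and rely on tracking cumulative sums of weights, which is a different rule from that of CTAS.

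**Last Pull Arguments:** Looking at the last pull of an over-sampled arm is a known device, used by Locatelli et al. (2016) for thresholding bandits. Jourdan and Degenne (2023) apply it to a Top Two algorithm, where it loses a factor 2 in the leading constant. What we add is the deficit inequality, which makes the device exact for CTAS.

**BAI with Costs:** Later cost aware algorithms (Wu et al., 2025; Gharat et al., 2026) also track cumulative weights. The balance condition in our proof of Lemma 1 is classical (Glynn and Juneja, 2004; Garivier and Kaufmann, 2016, Lemma 4), and appears with costs in Kanarios et al. (2024) and Qin and Russo (2024). The statement of Lemma 1 is known, and our proof of it uses standard convexity and compactness arguments.

## 2 Preliminaries

There are $K\ge2$ arms. A pull of arm $a$ returns a reward of mean $\mu_a$ and an independent cost of mean $c_a$, both independent of the past. The best arm is unique, and we label it $1$.

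**Assumption 1 (Natural Exponential Family).** The rewards have densities $h(x)e^{\theta x-\psi(\theta)}$ in a common one-parameter family, with moment generating functions finite near zero.

Let $I$ be the open interval of means of the family, and let $\varphi$ be the convex conjugate of $\psi$. It is standard that $\varphi$ is strictly convex and continuously differentiable on $I$, and that the KL divergence between the members with means $y$ and $z$ is

$$d(y,z)=\varphi(y)-\varphi(z)-\varphi'(z)(y-z).\tag{1}$$

Hence $d$ is continuous, vanishes only when $z=y$, and increases as $z$ moves away from $y$.

**Assumption 2 (Bounded Positivity).** All costs lie in $[\ell,1]$ for some $\ell>0$.

**Problem Formulation:** After $t$ rounds, arm $a$ has been pulled $N_a(t)$ times at total cost $S_a(t)$. Its average reward is $\hat\mu_a(t)$ and its average cost is $\hat c_a(t)=S_a(t)/N_a(t)$. The cumulative cost is $J(t)=\sum_aS_a(t)$. Assumption 2 gives $S_a(t)\le N_a(t)$ and $J(t)\ge\ell t$.

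An algorithm with stopping time $\tau_\delta$ is *$\delta$-PAC* if, on every instance with a unique best arm, it stops almost surely and errs with probability at most $\delta$. The aim is to make $\mathbb E[J(\tau_\delta)]$ small.

## 3 Lower Bound

We first recall the benchmark. Let $\Sigma_K$ be the probability simplex, and let $\mathrm{Alt}$ be the set of mean vectors with a unique best arm other than $1$. For $\boldsymbol x\in[0,\infty)^K$, define

$$F(\boldsymbol x;\boldsymbol\mu,\boldsymbol c)=\inf_{\boldsymbol\lambda\in\mathrm{Alt}}\sum_a\frac{x_a}{c_a}d(\mu_a,\lambda_a),\qquad T^*(\boldsymbol\mu,\boldsymbol c)^{-1}=\sup_{\boldsymbol w\in\Sigma_K}F(\boldsymbol w;\boldsymbol\mu,\boldsymbol c).$$

We omit $(\boldsymbol\mu,\boldsymbol c)$ when it is clear. As an infimum of linear forms with nonnegative coefficients, $F$ is nonnegative, concave, positively homogeneous, and nondecreasing in each $x_a$.

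**Theorem 1 (Kanarios et al., 2024).** *For $\delta<1/2$, every $\delta$-PAC algorithm satisfies $\mathbb E[J(\tau_\delta)]\ge T^*\,\mathrm{kl}(1-\delta,\delta)$, where $\mathrm{kl}$ is the Bernoulli divergence.*

Note that $\mathrm{kl}(1-\delta,\delta)\sim\log(1/\delta)$ as $\delta\to0$. The usual proof is recalled in Appendix A.1. The upper bound does not depend on it.

**The Optimal Weight $\boldsymbol w^*$:** The algorithm aims at the maximizer in the definition of $T^*$. We need no formula for it, only the following facts, proved in Appendix B.

**Lemma 1.** *On the open set $\mathcal D=\{(\boldsymbol\mu,\boldsymbol c)\in I^K\times(0,\infty)^K:\mu_1>\max_{a\ne1}\mu_a\}$, the maximizer $\boldsymbol w^*(\boldsymbol\mu,\boldsymbol c)$ exists, is unique, and has positive coordinates. Both $\boldsymbol w^*$ and $T^*\in(0,\infty)$ are continuous on $\mathcal D$.*

## 4 Asymptotic Cost Optimality

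CTAS begins by pulling each arm once. It then follows the rules below, with ties broken arbitrarily.

**Forced Exploration:** If some arm has $N_a(t)<\sqrt t$, round $t+1$ is *forced*, and an arm with the fewest pulls is chosen.

**Sampling Rule:** Otherwise, an oracle supplies the optimal weight $\hat{\boldsymbol w}(t)$ of the empirical instance $(\hat{\boldsymbol\mu}(t),\hat{\boldsymbol c}(t))$. Round $t+1$ pulls an arm maximizing the deficit

$$\hat w_a(t)J(t)-S_a(t).$$

Where the optimal weight is undefined, for example when two arms share the lead, any point of $\Sigma_K$ may be used.

**Stopping Rule and Decision Rule:** Let $\hat\mu_{a,b}(t)$ be the pooled average reward of arms $a$ and $b$. When $\hat\mu_a(t)\ge\hat\mu_b(t)$, set

$$Z_{a,b}(t)=-Z_{b,a}(t)=N_a(t)\,d(\hat\mu_a(t),\hat\mu_{a,b}(t))+N_b(t)\,d(\hat\mu_b(t),\hat\mu_{a,b}(t)).$$

Let $Z(t)=\max_a\min_{b\ne a}Z_{a,b}(t)$. The algorithm stops at $\tau_\delta=\inf\{t>K:Z(t)>\beta(t,\delta)\}$ and returns the empirical best arm.

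**Theorem 2 (Expected and Almost Sure Upper Bound).** *Suppose $\beta(t,\delta)\le L(\delta)+g(t)$, where $L,g\ge0$, $L(\delta)\sim\log(1/\delta)$ as $\delta\to0$, and $g$ is nondecreasing with $g(t)=o(t)$. Under Assumptions 1 and 2, CTAS has finite expected cost for every $\delta\in(0,1)$, and*

$$\limsup_{\delta\to0}\frac{\mathbb E[J(\tau_\delta)]}{\log(1/\delta)}\le T^*,\qquad\limsup_{\delta\to0}\frac{J(\tau_\delta)}{\log(1/\delta)}\le T^*\quad\text{almost surely}.$$

The threshold $\log(\mathcal O(t^\alpha)/\delta)$ qualifies for every $\alpha\ge1$, with $L(\delta)=\log(1/\delta)$ and $g(t)=\log(Bt^\alpha)$ for a suitable $B\ge1$. Since $T^*\le\alpha T^*$, this contains Theorems 2 and 6 of Kanarios et al. (2024). The proof is in Appendix C.

Like the original theorem, Theorem 2 concerns cost. The $\delta$-PAC property is a separate statement about the threshold, and we do not reprove it. The thresholds of Kaufmann and Koolen (2021), which control the error under any sampling rule, also have the form required here.

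## 5 Conclusion

The optimality of CTAS can be read off from a single round. Monotonicity and homogeneity of $F$ tie the largest deficit to the stopping statistic, so no tracking lemma is needed. No exploration lemma is needed either, because the proof uses the estimates only at an unforced round, when every arm has at least $\sqrt t$ samples by definition.

## Appendix A. The Lower Bound and Its Pairwise Form

### A.1 Proof of Theorem 1

We use Lemma 1 of Kaufmann et al. (2016). For two bandit models with mutually absolutely continuous arm laws $\nu_a,\nu_a'$, an almost surely finite stopping time $\tau$, and an event $E$ determined at time $\tau$, it states that

$$\sum_a\mathbb E[N_a(\tau)]\,\mathrm{KL}(\nu_a,\nu'_a)\ge\mathrm{kl}(\mathbb P(E),\mathbb P'(E)).$$

Put $x_a=c_a\mathbb E[N_a(\tau_\delta)]$. Wald's identity gives $\mathbb E[J(\tau_\delta)]=\sum_ax_a$, which we may assume finite. Change the reward means to any $\boldsymbol\lambda\in\mathrm{Alt}$, keep the cost laws, and let $E$ be the event that arm $1$ is returned. This gives $\mathrm{kl}(1-\delta,\delta)\le F(\boldsymbol x)$. By homogeneity, $F(\boldsymbol x)\le\sum_ax_a/T^*$. ∎

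### A.2 Pairwise Form of $F$

We include this standard computation (Garivier and Kaufmann, 2016, Lemma 3) for completeness. Let $(\boldsymbol\mu,\boldsymbol c)\in\mathcal D$. For $a\ne1$, write $p=x_1/c_1$ and $q=x_a/c_a$, and define

$$F_a(\boldsymbol x)=\inf_{\lambda\in I}\big[p\,d(\mu_1,\lambda)+q\,d(\mu_a,\lambda)\big].\tag{2}$$

Then $F=\min_{a\ne1}F_a$. Indeed, each alternative has $\lambda_a>\lambda_1$ for some $a$. Its sum does not increase if we drop the other arms and replace both $\lambda_1$ and $\lambda_a$ by the point of $[\mu_a,\mu_1]$ nearest to $\lambda_1$. Conversely, setting coordinates $1$ and $a$ of $\boldsymbol\mu$ to a common value gives a limit of alternatives.

If $p+q>0$, let $m=(p\mu_1+q\mu_a)/(p+q)$. By (1), the bracket in (2) equals

$$p\varphi(\mu_1)+q\varphi(\mu_a)-(p+q)\varphi(m)+(p+q)\,d(m,\lambda).$$

So $\lambda=m$ is the only minimizer, and

$$F_a(\boldsymbol x)=p\varphi(\mu_1)+q\varphi(\mu_a)-(p+q)\varphi(m),\tag{3}$$

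with value $0$ when $p=q=0$. This expression is jointly continuous in $(\boldsymbol x,\boldsymbol\mu,\boldsymbol c)$. By strict convexity, it is positive exactly when $x_1,x_a>0$.

Finally, $S_a(t)/\hat c_a(t)=N_a(t)$. Whenever the empirical instance lies in $\mathcal D$, we therefore have

$$Z(t)\ge\min_{a\ne1}Z_{1,a}(t)=F\big(\boldsymbol S(t);\hat{\boldsymbol\mu}(t),\hat{\boldsymbol c}(t)\big).\tag{4}$$

## Appendix B. The Optimal Proportion $\boldsymbol w^*$

**Proof of Lemma 1.** By (3), $F$ is continuous, and it is positive exactly when all coordinates are positive. So it attains a maximum $\Gamma=1/T^*>0$ on $\Sigma_K$, and every maximizer has positive coordinates.

Let $\boldsymbol v,\boldsymbol v'$ be maximizers. By concavity, so is their midpoint $\boldsymbol u$. We have $F_a(\boldsymbol u)=\Gamma$ for every $a\ne1$. Otherwise we could lower $u_a$ slightly while keeping $F\ge\Gamma$, and rescaling to $\Sigma_K$ would give $F>\Gamma$.

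Fix $a\ne1$, and let $\lambda$ be the minimizer in (2) for $\boldsymbol u$. With this $\lambda$, the bracket in (2) is linear in $\boldsymbol x$. It equals $\Gamma$ at $\boldsymbol u$, and it is at least $F_a\ge\Gamma$ at $\boldsymbol v$ and $\boldsymbol v'$. These inequalities must then be equalities, so $\lambda$ is also the minimizer $m$ for both $\boldsymbol v$ and $\boldsymbol v'$. Since $m$ determines $q/p$, we get $v_a/v_1=v'_a/v'_1$. This holds for every $a$, so $\boldsymbol v=\boldsymbol v'$.

Now let $(\boldsymbol\mu^n,\boldsymbol c^n)\to(\boldsymbol\mu,\boldsymbol c)$ in $\mathcal D$. By joint continuity of $F$, every limit point of $\boldsymbol w^*(\boldsymbol\mu^n,\boldsymbol c^n)$ maximizes $F(\cdot\,;\boldsymbol\mu,\boldsymbol c)$, and so equals $\boldsymbol w^*(\boldsymbol\mu,\boldsymbol c)$. As $\Sigma_K$ is compact, $\boldsymbol w^*$ is continuous, and so is $T^*=1/F(\boldsymbol w^*)$. ∎

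## Appendix C. Cumulative Cost Upper Bound for CTAS

### C.1 The Deficit Inequality

**Lemma 2.** *Fix an instance in $\mathcal D$ and $0<\kappa\le\min_bw^*_b$. Let $\boldsymbol x\in[0,\infty)^K$ have total $J=\sum_bx_b$ and largest deficit $D=\max_b(w_b^*J-x_b)$. Then*

$$J\le T^*F(\boldsymbol x)+D/\kappa.$$

**Proof.** We may assume $J>D/\kappa$. The deficits sum to zero, so $D\ge0$, and hence $x_b\ge w_b^*J-D\ge(J-D/\kappa)\,w_b^*$ for every $b$. Monotonicity and homogeneity give $F(\boldsymbol x)\ge(J-D/\kappa)/T^*$. ∎

### C.2 Proof of Theorem 2

Here $\boldsymbol w^*$ and $T^*$ refer to the true instance. Fix $\epsilon\in(0,1/2)$ and put $\kappa=\frac12\min_bw_b^*$. By Lemma 1, there is $\rho>0$ such that every instance within $\rho$ of $(\boldsymbol\mu,\boldsymbol c)$ in each coordinate lies in $\mathcal D$, and its optimal weight $\hat{\boldsymbol w}$ and constant $\hat T$ satisfy

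$$\kappa\le\hat w_b\le w_b^*+\epsilon\kappa\quad\text{for all }b,\qquad\hat T\le(1+\epsilon)T^*.\tag{5}$$

Draw the i.i.d. rewards and costs of each arm in advance, the same for all $\delta$. Call $n$ *bad* if, for some arm, the average of the first $n$ rewards or of the first $n$ costs is more than $\rho$ from its mean. Let $M$ be the supremum of the bad $n$, or $0$ if there is none. Chernoff's bound gives $\mathbb P(n\text{ is bad})\le4Ke^{-\gamma n}$ for some $\gamma>0$, so

$$\mathbb E[M^2]\le\sum_{n\ge1}4Kn^2e^{-\gamma n}<\infty.$$

Fix an outcome with $M<\infty$ and an integer $t$ with $1\le t\le\tau_\delta$. Some arm $a$ has $S_a(t)\ge w_a^*J(t)$, because both sides sum over $a$ to $J(t)$. Let $s+1\le t$ be the last round up to $t$ in which $a$ was pulled. A pull costs at most $1$, so

$$w_a^*J(t)\le S_a(s)+1.\tag{6}$$

*Case 1: $s\le K$, or $s\le M^2$, or round $s+1$ is forced.* Then $N_a(s)$ is at most $1$, $M^2$ or $\sqrt t$, respectively. Since $S_a(s)\le N_a(s)$, (6) gives

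$$\kappa J(t)\le M^2+\sqrt t+1.$$

*Case 2: none of these holds.* The round is not forced, so every arm has $N_b(s)\ge\sqrt s>M$. Thus (5) holds for the empirical instance at time $s$. Arm $a$ has the largest deficit at that time, so Lemma 2 for the empirical instance, together with (4), gives

$$\kappa J(s)\le\kappa\hat TZ(s)+\hat w_aJ(s)-S_a(s).$$

Since $K<s<\tau_\delta$, we have $Z(s)\le L(\delta)+g(t)$. Rearranging, and using (5) and $J(s)\le J(t)$,

$$S_a(s)\le(\hat w_a-\kappa)J(s)+\kappa\hat TZ(s)\le\big(w_a^*-(1-\epsilon)\kappa\big)J(t)+\kappa(1+\epsilon)T^*\big(L(\delta)+g(t)\big).$$

Substitute this in (6). The terms $w_a^*J(t)$ cancel, leaving

$$(1-\epsilon)J(t)\le(1+\epsilon)T^*\big(L(\delta)+g(t)\big)+1/\kappa.$$

In both cases, then,

$$(1-\epsilon)J(t)\le(1+\epsilon)T^*L(\delta)+\frac{M^2}{\kappa}+\Big[2T^*g(t)+\frac{\sqrt t+1}{\kappa}\Big].$$

The bracket is deterministic and $o(t)$. It is therefore at most $\epsilon\ell t+C_\epsilon\le\epsilon J(t)+C_\epsilon$ for a constant $C_\epsilon$ independent of $t$ and $\delta$. Hence

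$$(1-2\epsilon)J(t)\le(1+\epsilon)T^*L(\delta)+M^2/\kappa+C_\epsilon\qquad\text{for all integers }1\le t\le\tau_\delta.\tag{7}$$

As $J(t)\ge\ell t$, this forces $\tau_\delta<\infty$, so we may take $t=\tau_\delta$. The variable $M^2$ is integrable and does not depend on $\delta$, so the expected cost is finite. Take expectations in (7), divide by $\log(1/\delta)$, and let $\delta\to0$ and then $\epsilon\to0$. This proves the expected bound. The same limits without expectations, along a sequence $\epsilon\to0$, prove the almost sure bound. ∎

**Remark.** Restricting the means to $[0,1]$, as Kanarios et al. do, leaves $F$ unchanged, because the minimizer $m$ lies in $[\mu_a,\mu_1]$. Theorem 2 also holds if degenerate arms are admitted (Bernoulli of mean $0$ or $1$, Poisson of mean $0$), with these endpoints included in $\mathcal D$. The proof is the same, since $\varphi$ is continuous there and $m\in I$ whenever $p,q>0$.
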